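# On the cut polytope of a periodic graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle inequalities describe the cut polytope only for graphs not contractible to $K_5$. We prove that every closed surface has a finite covering on which these inequalities solve the maximum cut problem for every graph and every weighting lifted from the surface. For the torus it suffices to double both periods.

We deduce a dichotomy for Ising models with periodic couplings and no external field, on connected periodic graphs of dimension at least two. If the graph excludes a finite minor, in particular if it is planar, then some ground state has a cell at most twice that of the couplings, and it can be found in polynomial time. On every other periodic graph the ground state problem is undecidable, and periodic ground states need not exist. The corresponding dichotomy for signed graphs is also proved.

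*Key words:* Max cut problem, cycle inequalities, graphs on surfaces, periodic graphs, Ising model.

## 1. Introduction and notation

Graphs may have loops and parallel edges. A loop or a pair of parallel edges counts as a cycle. For a finite graph $G=(V,E)$, let $P_C(G)$ be the convex hull of the incidence vectors of its cuts. For any graph, let $P_M(G)$ be the set of $x\in[0,1]^E$ that satisfy the *cycle inequalities*

$$\sum_{e\in C\setminus F}x(e)+\sum_{e\in F}(1-x(e))\ge 1\qquad\text{for each cycle } C,\ F\subseteq C,\ |F|\text{ odd}.\tag{1.1}$$

These imply the analogous inequalities for closed walks. Our starting point is the following result.

**Theorem 1.2** (Barahona and Mahjoub [3, Corollary 3.10]). *A finite graph $G$ satisfies $P_C(G)=P_M(G)$ if and only if it has no $K_5$ minor.*

The application behind this theorem is the minimization of the Ising energy

$$H(s)=\sum_{ij\in E}J_{ij}s_is_j,\qquad s\in\{-1,1\}^V,\tag{1.3}$$

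which is a maximum cut problem with weights $J$. In physics the graph is usually an infinite crystal, or a piece of one closed up into a torus. We shall determine the crystals on which (1.3) can be solved for periodic couplings.

A *crystal* is a connected graph $L$ on which a group $\Gamma\cong\mathbb Z^d$, $d\ge2$, acts freely, with finitely many orbits of nodes and edges. Let $J$ be invariant under a subgroup $\Lambda\subseteq\Gamma$ of finite index. Zero couplings are allowed. Choose a basis of $\Lambda$ and one edge from each $\Lambda$-orbit. Let $H_n$ be the sum (1.3) over the translates of these edges by vectors with coordinates in $\{0,\dots,n-1\}$. The *ground state energy* is

$$e(J)=\liminf_{n\to\infty}\ n^{-d}\min_s H_n(s).$$

A *periodic ground state* is a configuration $s$, invariant under a subgroup of finite index, with $n^{-d}H_n(s)\to e(J)$.

We shall prove that if $L$ excludes a finite minor, then there is a ground state invariant under a subgroup of index at most two in $\Lambda$. For every other crystal, it is undecidable whether $e(J)$ is at most a given rational number (Theorem 4.1). The positive part comes from an extension of Theorem 1.2 to coverings of surfaces (Theorems 3.3 and 3.4).

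Earlier descriptions of cut polytopes beyond Theorem 1.2 include the graphs with no $K_{3,3}$ minor [5]. On a fixed orientable surface, a maximum cut can be found in pseudopolynomial time [10]. On the torus, matching methods allow arbitrary weights if the boundary conditions are also optimized [19]; see [11] for a recent heuristic. Our algorithm allows arbitrary rational weights but needs them to be lifted from a quotient. We do not solve the maximum cut problem for toroidal graphs whose weights have no symmetry.

The assumption that doubling the periods suffices to find a ground state goes back to Luttinger and Tisza [15], for dipoles. The use of linear inequalities to certify ground states goes back to Kanamori [13]. Barahona [2] and Istrail [12] proved NP-hardness for finite pieces of nonplanar lattices. It is also well known that Berger's theorem [4] yields undecidable lattice models. Theorem 4.1 identifies exactly the crystals on which this happens for (1.3).

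A *surface* is closed and connected. If $G$ is embedded in a surface $\Sigma$, then $\tilde G$ denotes its lift to the universal covering, which is a plane or a sphere. A vector $x\in\mathbb R^E$ lifts to a vector $\tilde x$. We set

$$P_0(G)=\{x\in\mathbb R^E:\ \tilde x\in P_M(\tilde G)\}.$$

Thus $P_0(G)$ is defined by the inequalities (1.1) for contractible closed walks. The *mean* of a vector on a finite covering is its average over each fibre. For a group $\pi$, let $\Phi(\pi)$ be the subgroup generated by the squares. It is characteristic and lies in every subgroup of index two. If $\pi$ is finitely generated, its index is a power of two.

## 2. Matchings with noncontractible odd cycles

Let $K$ be a finite graph embedded in a surface. Call a connected subgraph *trivial* if all its cycles are contractible. Let $Q(K)$ be the polytope defined by

$$\begin{aligned}
&z\ge0,\qquad z(\delta(v))=1&&\text{for each node }v,\\
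&z(E(B))\le\tfrac12(|V(B)|-1)&&\text{for each trivial subgraph $B$ of odd order.}
\end{aligned}\tag{2.1}$$

Here $\delta(v)$ is the set of edges at $v$, with loops counted twice.

Call a vector *basic* if its support consists of disjoint edges of value $1$ and noncontractible odd cycles of value $\frac12$, together covering all nodes. A basic vector belongs to $Q(K)$. Indeed, a violation on $B$ would force $z(E(B))=\frac12|V(B)|$, and then $B$ would contain one of the odd cycles.

The next theorem is the analogue for surfaces of Orlin's theorem on matchings in graphs with one period [16]; see also [6]. Its proof adapts the contraction proof of Edmonds' theorem in [18].

**Theorem 2.2.** *Every vertex of $Q(K)$ is basic.*

**Proof.** We use induction on the number of nodes. Contractible loops have value zero and may be deleted. Let $z$ be a vertex.

Suppose that no inequality for a subgraph of order at least three is tight. Then $z$ is a vertex of the fractional perfect matching polytope. Its support therefore consists of disjoint edges of value $1$ and odd cycles of value $\frac12$. By (2.1), these cycles are noncontractible.

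Now suppose that the inequality for $B$ is tight, where $|V(B)|\ge3$. Contract a spanning tree of $B$ to a node $b$ and delete the other edges of $B$. This gives a graph $K'$ in the same surface. The restriction $z'$ of $z$ satisfies the degree equation at $b$. If $B'$ is a trivial subgraph of $K'$ of odd order containing $b$, then $B'\cup B$ is such a subgraph of $K$. Subtracting the equation for $B$ gives the inequality for $B'$. Hence $z'\in Q(K')$, and by induction $z'$ is a convex combination $\sum_i\lambda_i y_i$ of basic vectors.

All connected subgraphs of $B$ are trivial. By Edmonds' theorem [7] and the tight inequality, the restriction of $z$ to $B$ is a convex combination of matchings that each miss exactly one node. The matchings missing $u$ have total coefficient $p_u$, the total value of $z$ on the ends at $u$ of edges outside $B$. For $p_u>0$, let $m_u$ be their normalized average.

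Each $y_i$ has total value one on the edge ends at $b$. Regard this as two halves, located at nodes $u_i,v_i$ of $B$, which may coincide. Then

$$z=\sum_i\lambda_i\bigl(y_i+\tfrac12m_{u_i}+\tfrac12m_{v_i}\bigr),$$

because the total coefficient of $m_u$ on the right is $p_u$.

It remains to examine a vector $y_i+\frac12(M+M')$, where $M$ and $M'$ are matchings of $B$ missing only $u_i$ and $v_i$ respectively. Their union consists of a path of even length from $u_i$ to $v_i$, even cycles, and common edges. If a cycle of $y_i$ passes through $b$, inserting this path preserves its parity and its homotopy class. Each even cycle is the average of two matchings. So the vector is a convex combination of basic vectors. The same then holds for $z$, and since $z$ is a vertex, it is basic. □

## 3. Cycle inequalities on a surface

Let $G$ be embedded in $\Sigma$. We pass from cuts to matchings by Fisher's construction [9].

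Add paths of length two or more until every face is a disc. Then put a new node in each face and join it to all corners. The resulting graph $G^\triangle$ has triangular faces. Every new edge has a new end, and none is a loop.

The graph $K$ has one node for each side of each triangle. The three nodes of a triangle are joined by *short* edges. The two nodes belonging to an edge $e$ are joined by a *long* edge $e^*$ crossing $e$. Given a vector $x$ on $G^\triangle$, put

$$z(e^*)=1-x(e),\qquad z(ef)=\tfrac12\bigl(x(e)+x(f)-x(g)\bigr),$$

where $e,f,g$ are the sides of a triangle. This vector satisfies the degree equations. Conversely, for a vector $y$ on $K$, write $x^y(e)=1-y(e^*)$.

Under this correspondence, perfect matchings of $K$ become *cocycles*: edge sets containing zero or two sides of every triangle. Counting edges of a cocycle along closed walks defines a homomorphism $\pi_1(\Sigma)\to\mathbb Z_2$. The cocycle is a cut if and only if this homomorphism vanishes. The same statements hold in every covering.

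**Lemma 3.1.** *Every $x\in P_0(G)$ is a convex combination of restrictions to $G$ of vectors $x^y$ with $y$ basic.*

**Proof.** Give the new edges the value $\frac12$. A cycle that uses a new edge uses at least two, so the extended vector lies in $P_0(G^\triangle)$.

A trivial subgraph of $K$ lifts isomorphically to $\tilde K$. Each inequality of (2.1) therefore lifts to an inequality valid for all perfect matchings of $\tilde K$. In terms of $x$, it involves only a finite subgraph of $\tilde G^\triangle$ and holds for all cuts of that subgraph. This subgraph is planar, so the inequality holds for $\tilde x$ by Theorem 1.2. Thus $z\in Q(K)$, and Theorem 2.2 applies. □

**Lemma 3.2.** *Let $\pi=\pi_1(\Sigma)$. No noncontractible simple closed curve represents an element of $\Phi^2(\pi)$.*

**Proof.** A nonseparating curve is nonzero in homology modulo two, so it is not in $\Phi(\pi)$.

Suppose that the curve separates. Neither side is a disc, so each side has a connected double covering that is trivial over the boundary. Glue these to obtain a double covering of $\Sigma$, with group $\pi'$. Each of the two lifts of the curve is nonseparating. Hence the curve is not in $\Phi(\pi')$, which contains $\Phi^2(\pi)$. □

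Let $\Sigma^*$ be the finite covering of $\Sigma$ with group $\Phi^3(\pi)$. It depends only on $\Sigma$. Denote by $G^*$ and $x^*$ the lifts of $G$ and $x$.

**Theorem 3.3.** *For every graph $G$ embedded in $\Sigma$, the set $P_0(G)$ is a polytope with half-integral vertices. For $x\in\mathbb R^E$, the following are equivalent:*

(i) $x\in P_0(G)$;

(ii) $x^*\in P_M(G^*)$;

(iii) $x^*\in P_C(G^*)$.

**Proof.** Clearly (iii) implies (ii). A cycle of $\tilde G$ projects to a closed walk of $G^*$, so (ii) implies (i).

Let $y$ be basic. The quotient $\pi/\Phi^2(\pi)$ is a finite 2-group. By Lemma 3.2, each odd cycle of $y$ has even order in it, and so lifts to even cycles in the covering with group $\Phi^2(\pi)$. There the lift of $y$ is the average of two perfect matchings. The homomorphisms of the corresponding cocycles vanish on $\Phi^3(\pi)$, so both cocycles lift to cuts in $\Sigma^*$.

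Thus the restriction of $x^y$ to $G$ satisfies (iii), and hence (i). Lemma 3.1 now shows that (i) implies (iii), and that $P_0(G)$ is the convex hull of these half-integral vectors. □

For the torus a much smaller covering is enough. The reason is that an odd cycle, once doubled, can be used to correct the homomorphism.

**Theorem 3.4.** *Let $G$ be embedded in $\mathbb R^2/\Lambda$. Every vertex of $P_0(G)$ is the mean of a cut of $\tilde G/\Lambda'$, for some subgroup $\Lambda'\subseteq\Lambda$ of index at most two. Consequently Theorem 3.3 holds with $G^*=\tilde G/2\Lambda$.*

**Proof.** The vertex is the restriction of $x^y$ for a basic $y$. If $y$ has no odd cycle, then $x^y$ is a cocycle, and we take for $\Lambda'$ the kernel of its homomorphism.

Otherwise let $C_1,\dots,C_r$ be the odd cycles. They are disjoint noncontractible simple curves, so they all have class $\pm a$ for one primitive $a\in\Lambda$. Extend $a$ to a basis $a,b$, and let $\Lambda'$ be generated by $2a$ and $b$.

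In $\mathbb R^2/\Lambda'$, each $C_i$ lifts to one cycle $C_i'$ of twice its length. Form a perfect matching from the lifted edges of value $1$ and alternate edges of each $C_i'$. Since $C_i$ is odd, translation by $a$ exchanges the two sets of alternate edges. The matching therefore has mean $y$. Let $\xi$ be its cocycle and $\alpha:\Lambda'\to\mathbb Z_2$ its homomorphism.

Take a closed walk $W$ of class $a$ in $G^\triangle$. It lifts to a closed walk of class $2a$, which uses both lifts of each step of $W$. Exactly one of the two lifts of $e$ lies in $\xi$ if and only if $x^y(e)=\frac12$. Hence $\alpha(2a)$ is the parity of the number of crossings of $W$ with $C_1,\dots,C_r$. All these curves have class $\pm a$, so $\alpha(2a)=0$.

Exchanging the alternate edges on $C_1'$ changes $\xi$ on the edges crossed by $C_1'$. This changes $\alpha(b)$, since $2a,b$ is a basis of $\Lambda'$. One of the two choices therefore has $\alpha=0$ and gives the required cut.

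For the last assertion, note that $2\Lambda\subseteq\Lambda'$. Lift the cut to $\tilde G/2\Lambda$ and average its translates. □

Fractional vertices do occur. Take the square lattice with a cell consisting of two vertically adjacent nodes. Give the horizontal edges the values $0$ and $1$ in alternate rows. The inequalities (1.1) for the squares force the value $\frac12$ on every vertical edge, so this point is a vertex of $P_0(G)$. In particular, index two cannot be replaced by index one.

**Corollary 3.5.** *Fix $\Sigma$. Let $G^*$ be as in Theorem 3.3, or as in Theorem 3.4 for the torus, with weights lifted from arbitrary rational weights on $G$. Then the maxima over $P_C(G^*)$ and $P_M(G^*)$ are equal. Given the embedding of $G$, a maximum cut of $G^*$ can be found in polynomial time.*

**Proof.** Averaging over the covering group shows that both maxima are attained at lifted vectors. The theorems above give equality.

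It suffices now to find an optimal vertex of $Q(K)$, because the preceding proofs convert it into an optimal cut. Perturb the objective lexicographically, so that its optimum $y$ is unique. Find an optimal perfect matching [7] in the covering of $K$ with group $\Phi^2(\pi)$.

The mean of every perfect matching of this covering lies in $Q(K)$, since a trivial subgraph lifts to disjoint copies of itself. The lift of $y$ is an average of perfect matchings. Hence the optimal matching has mean $y$. □

## 4. Ground states of crystals

We now remove the assumption that an embedding exists.

**Theorem 4.1.** *Let $L$ be a fixed crystal.*

(a) *Suppose that some finite graph is not a minor of $L$. Then, for every subgroup $\Lambda$ of finite index and every $\Lambda$-invariant $J$, there is a periodic ground state invariant under a subgroup of index at most two in $\Lambda$. For rational $J$, listed on the edges of $L/\Lambda$, such a state and $e(J)$ can be computed in polynomial time.*

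(b) *Suppose that every finite graph is a minor of $L$. Then it is undecidable, given periodic integer couplings $J$ and a rational number $r$, whether $e(J)\le r$. Moreover, some such $J$ has no periodic ground state.*

We first put a grid on $L$. Lift a spanning tree of $L/\Gamma$ to a tree $T_0$. The vectors $v$ for which $T_0+v$ is adjacent to $T_0$ generate $\Gamma$. Choose $d$ independent ones, and identify the group $\Gamma_0$ that they generate with $\mathbb Z^d$. Extend the image of $T_0$ to a spanning tree of $L/\Gamma_0$, and lift it to a tree containing $T_0$, with node set $T$.

The *blocks* $T+v$, $v\in\mathbb Z^d$, are connected and partition the nodes. Blocks that are neighbours in $\mathbb Z^d$ are adjacent. Choose, periodically, one *grid edge* between each such pair. A *box* is the subgraph induced by a rectangular set of blocks. A *slice* of a box is obtained by fixing one coordinate.

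**Lemma 4.2.** *Let $R$ be $L$, or a box with all sides at least $k$. Let $X$ be a set of fewer than $k$ nodes. Then one component of $R-X$ contains all but at most $k^d|T|$ nodes of $R$. It also contains every straight row of $k$ consecutive blocks that avoids $X$.*

**Proof.** In each direction some slice avoids $X$. Slices are connected, and slices in different directions meet. Hence all slices avoiding $X$ lie in one component. Fewer than $k^d$ blocks lie in none of these slices. A row of $k$ blocks meets $k$ parallel slices, one of which avoids $X$. □

We call this the *main component*. In particular, $L$ has one end.

For a finite edge set $F$, an *attachment* is a node incident both with $F$ and with its complement. The other nodes of $F$ are *interior*. Let $\lambda(F)$ be the number of attachments. Counting at each node shows that

$$\lambda(F)+\lambda(F')\ \ge\ \max\{\lambda(F\cap F')+\lambda(F\cup F'),\ \lambda(F\setminus F')+\lambda(F'\setminus F)\}.\tag{4.3}$$

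Call $F$ a *pocket* if $\lambda(F)\le3$. By Lemma 4.2, the pockets of a crystal have bounded size. A pocket is *flat* if it can be drawn in a disc with its attachments on the boundary.

Suppose that a pocket shares no edge with its other $\Gamma$-translates. To *reduce* it, replace every translate by a complete graph on its attachments. This gives an equivalent instance of (1.3). Indeed, the minimum over the interior spins is a function of at most three spins, invariant under their simultaneous reversal. Every such function is a constant plus a linear combination of pair products. A periodic configuration on the reduced crystal extends optimally to the pockets, preserving the periods that it shares with $J$.

The following lemma is close to results of Thomassen [20] and of Esperet, Giocanti and Legrand-Duchesne [8]. We prove the form needed here from two known theorems.

*The two paths theorem* (see [14]). Suppose that a finite graph with terminals $t_1,t_2,t_3,t_4$ has no disjoint paths from $t_1$ to $t_3$ and from $t_2$ to $t_4$. Then its edges can be partitioned into parts with at most three *marked* nodes each, where a node is marked if it is a terminal or belongs to several parts. Moreover, the parts can be assigned closed discs in the plane, with their marked nodes on the boundary, so that the discs meet only in common marked nodes.

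*Babai's theorem* [1]. Let a locally finite, 3-connected planar graph have one end and finitely many orbits under its automorphisms. Then it has an embedding without accumulation points in the Euclidean or hyperbolic plane, in which the automorphisms act by isometries.

**Lemma 4.4.** *If $L$ excludes a finite minor, then $d=2$, and finitely many reductions turn $L$ into a plane graph on which $\Gamma$ acts as a lattice of translations.*

**Proof.** If $d\ge3$, rows of blocks in one layer and columns in the next give a $K_{n,n}$ minor for every $n$. So $d=2$.

Perform reductions as long as they produce a minor with fewer edge orbits. Call the resulting crystal $L$ again.

*Step 1: $L$ is simple and 3-connected.* Suppose that $F$ is a maximal pocket with $\lambda(F)=1$. If $F$ met another translate, (4.3) would make their union a larger such pocket. So $F$ could be reduced, a contradiction.

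Thus $\lambda\ge2$ on nonempty finite sets. The same argument now applies to a maximal pocket with two attachments and at least two edges. Such a pocket contains a path between its attachments, so its reduction gives a minor. We conclude that $\lambda(F)\ge3$ whenever $|F|\ge2$. Together with Lemma 4.2, this proves the claim.

*Step 2: every pocket is flat.* Let $F$ be a minimal pocket that is not flat. It has at least four edges and contains a cycle. By Menger's theorem, three disjoint paths in $F$ join this cycle to the three attachments. Reducing $F$ would therefore give a smaller minor. Hence $F$ meets a translate $F'=F+v$ with $v\ne0$.

If $|F\cap F'|\ge2$, then (4.3) and Step 1 show inductively that $F\cup(F+v)\cup\dots\cup(F+jv)$ is a pocket for every $j$. This contradicts the bound on the size of pockets.

So $F\cap F'=\{e\}$. By (4.3), $F-e$ has exactly three attachments, and by minimality it is flat. Since $\lambda(F)=3$, there are two possibilities. Either $e$ joins two attachments of $F-e$, or it joins one of them to a new node that replaces it as an attachment. In both cases the drawing extends to $F$, a contradiction.

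*Step 3: $L$ is planar.* Let $W$ be a finite subgraph, and take a large square box $R$ with $W$ far from its border. Contract each of the four sides, without the corner blocks, to a terminal.

Suppose that two disjoint paths join opposite terminals. They give disjoint connected sets in $R$, one containing the left and right sides and the other the top and bottom. Enlarge them until they are adjacent. Tile $L$ by translates of $R$, and join the first sets along rows and the second along columns. This gives every $K_{n,n}$ as a minor, a contradiction.

The two paths theorem therefore applies. Consider one part, with marked set $X$, and let $R^\circ$ be $R$ without its border blocks. The main component of $R^\circ-X$ is adjacent to all four terminals, one of which is not in $X$. So it avoids the part. Hence the part has at most $16|T|$ unmarked nodes in $R^\circ$.

Keep the edges of $W$ in this part, together with all edges incident with those components of its unmarked nodes that meet $W$. These components are too small to come near the border. The edges kept thus form a pocket of $L$ with attachments in $X$. By Step 2, they can be drawn in the disc of the part. Doing this for every part draws $W$ in the plane. Every finite subgraph of $L$ is planar, and therefore so is $L$.

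Babai's theorem now makes $\Gamma\cong\mathbb Z^2$ a discrete group of isometries. The hyperbolic plane has no such group, and in the Euclidean plane such a group is a lattice of translations. □

**Proof of Theorem 4.1(a).** The reductions of Lemma 4.4 depend only on $L$, and the new couplings are computed separately in pockets of bounded size. We may therefore assume that $L=\tilde G$, with $G$ embedded in $\mathbb R^2/\Lambda$.

Let $s_n$ minimize $H_n$. For an edge $e$ of $G$, let $x_n(e)$ be the fraction of its $n^2$ copies in $H_n$ that are cut by $s_n$. Averaging (1.1) over the translates of a fixed cycle shows that $\tilde x_n$ satisfies that inequality up to $O(1/n)$. Every limit point of $(x_n)$ thus lies in $P_0(G)$, and

$$e(J)\ \ge\ J(E)-2\max\{J^{\mathrm T}x:\ x\in P_0(G)\}.$$

Theorem 3.4 gives a configuration of the required period whose mean energy is the right-hand side. The algorithm of Corollary 3.5 finds it. □

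For part (b) we use a lemma of Robertson and Seymour [17, Section 5]. Let $Z$ be a set of $k$ nodes in a finite graph that has a $K_t$ minor with $t\ge3k/2$. Suppose that no set $X$ of fewer than $k$ nodes separates $Z\setminus X$ from a branch set that avoids $X$. Then, for every partition of $Z$, there are disjoint trees containing the respective classes.

Let $D_m$ be the graph with $m$ nodes at each point of $\mathbb Z^d$, in which two nodes are adjacent when their points are equal or differ by one of the first two unit vectors.

**Lemma 4.5.** *Suppose that every finite graph is a minor of $L$. For every $m\ge2$ one can compute a periodic model of $D_m$ as a minor of $L$, whose branch sets are finite trees.*

**Proof.** The graph $D_m$ has $\binom m2+2m^2$ edge orbits. Let $k$ be twice this number, and let $t=2k+k^d|T|$. Choose $N\ge4k$ so large that the box $R$ with coordinates in $\{0,\dots,N-1\}$ contains a $K_t$ minor. Repeat $R$ with period $N+1$, leaving a layer of *gap blocks* between consecutive copies.

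We assign a *connector* to each edge orbit of $D_m$, setting all coordinates after the second to zero.

- For an edge in the first direction, use a path from block $(N-1,j)$ through $(N,j)$ to $(N+1,j)$.
- For an edge in the second direction, exchange the coordinates.
- For an edge within one point, use a path from $(N-1,j)$ through $(N,j)$ and $(N,j+1)$ to $(N-1,j+1)$.

The paths change blocks along grid edges, and only their ends lie outside the gap blocks. Use distinct positions between $k$ and $N-k-1$ for different connectors. Their ends, translated into $R$, form a set $Z$ of $k$ nodes. The rows of $k$ blocks leading inward from these nodes are pairwise disjoint.

Let $|X|<k$. One of these rows avoids $X$, so a node of $Z$ lies in the main component of $R-X$. More than $k^d|T|$ branch sets of the $K_t$ minor avoid $X$. They are pairwise adjacent, so they too lie in the main component.

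The lemma of Robertson and Seymour therefore applies. Partition $Z$ according to the ends of the corresponding edges of $D_m$, and take disjoint trees containing the $m$ classes. Let one edge of each connector represent the edge of $D_m$, and add the rest of the connector to the adjacent trees. Translating gives the model. All choices can be found by finite search. □

**Proof of Theorem 4.1(b).** By Berger's theorem [4], it is undecidable whether a finite set $\mathcal T$ of unit squares with coloured sides tiles the plane by translates with matching colours. Moreover, some sets tile the plane but never periodically.

At each $v\in\mathbb Z^d$ take a spin $\rho(v)$ and a spin $s_\tau(v)$ for every $\tau\in\mathcal T$. Put $q_\tau(v)=s_\tau(v)+\rho(v)$. Writing $u_1,u_2$ for the first two unit vectors, impose

$$\rho(v)=\rho(v+u_1)=\rho(v+u_2),\qquad \sum_\tau q_\tau(v)=2\rho(v).$$

For each colour $c$, impose

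$$\sum_{\tau:\ \mathrm{east}(\tau)=c}q_\tau(v)=\sum_{\tau:\ \mathrm{west}(\tau)=c}q_\tau(v+u_1),$$

and the analogous equation for north and south.

These equations say that exactly one $q_\tau(v)$ is nonzero at each point, and that the selected squares match. Their solutions therefore encode a tiling of each two-dimensional layer. All the equations are homogeneous and linear in the spins. The sum of the squares of their residuals is thus, up to a constant per point, an energy (1.3) on $D_{|\mathcal T|+1}$ with integer couplings.

If $\mathcal T$ tiles the plane, the least mean of this sum is zero. Otherwise, by compactness, some finite square cannot be tiled. Every translate of that square then contains a nonzero integer residual, and the least mean is positive.

Transfer the couplings to $L$ by Lemma 4.5. Give each edge of a branch tree the coupling $-A$, where the integer $A$ exceeds the sum of the absolute values of the transferred couplings at any tree. Give all remaining edges the coupling zero. Making the spins constant on a tree never increases the energy. Hence there is a computable $r$ such that $e(J)\le r$ if and only if $\mathcal T$ tiles the plane.

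Finally, let $\mathcal T$ tile the plane but not periodically. A periodic ground state could be made constant on the trees while remaining periodic. Its squared residuals would have mean zero, and so would all vanish. This would give a periodic tiling. □

We can now state the analogue of Theorem 1.2 for crystals.

**Corollary 4.6.** *A crystal $L$ has no $K_5$ minor if and only if, for every $\Lambda$ of finite index and all $\Lambda$-invariant weights, the maxima over $P_C(L/2\Lambda)$ and $P_M(L/2\Lambda)$ are equal.*

**Proof.** Suppose that $L$ has no $K_5$ minor. Take a $\Lambda$-invariant maximizer $x$ over $P_M(L/2\Lambda)$, and regard it as a vector on the edge set $E$ of $L/\Lambda$. Its lift belongs to $P_M(L)$. Theorem 1.2, applied to the finite graphs carrying $H_n$, gives $e(J)\le J(E)-2J^{\mathrm T}x$. By Theorem 4.1(a), the value $e(J)$ is attained by a cut of $L/2\Lambda$. This cut is at least as heavy as $x$.

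Conversely, let $W$ be a finite induced subgraph with a $K_5$ minor. Choose weights for which some $x\in P_M(W)$ is heavier than every cut. Choose $\Lambda$ so that the translates of $W$ are disjoint and nonadjacent, and $L/2\Lambda$ has no loops. Repeat the weights and $x$ on these translates. Give every other edge weight zero and value $\frac12$. The resulting point lies in $P_M(L/2\Lambda)$ and is heavier than every cut. □

## 5. Signed graphs

Suppose that the edges of $L$ carry $\Gamma$-invariant signs. A cycle is *balanced* if it has an even number of negative edges, and a graph is balanced if all its cycles are. Call $J$ *admissible* if $J\le0$ on positive edges and $J\ge0$ on negative edges. Minimizing (1.3) for admissible $J$ is the problem of finding a balancing set of minimum nonnegative weight; cf. [3, Section 5].

By (4.3), the maximal pockets with one attachment are pairwise edge-disjoint. The *core* of $L$ is obtained by deleting their edges and interior nodes.

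**Theorem 5.1.** *Let $L$ be a signed crystal, and allow only admissible couplings. If $L$ excludes a finite minor or its core is balanced, then the conclusions of Theorem 4.1(a) hold. Otherwise the conclusions of Theorem 4.1(b) hold.*

**Proof.** The case of an excluded minor is covered by Theorem 4.1(a).

Suppose that the core is balanced. It is connected, so exactly two configurations $\pm s$ on it agree across every positive edge and differ across every negative edge. Translations permute these two configurations. A subgroup of index at most two in $\Lambda$ therefore fixes $s$. Extend $s$ optimally and periodically to the pockets.

In the remaining case, let $C$ be an unbalanced cycle of the core. Replace the blocks by large cubical boxes of blocks, each with a translate of $C$ near its centre. Choose the new grid edges near the centres of the faces.

Let $p,q$ be the ends, in a new block $R$, of two different grid edges. We claim that $R$ contains disjoint paths from $p$ and $q$ to $C$. Otherwise, by Menger's theorem, one node $w$ meets all paths from $\{p,q\}$ to $C$. By Lemma 4.2 with $k=2$, one of $p,q$ lies in the main component of $R-w$. Thus $C-w$ lies in a component with at most $2^d|T|$ nodes. This component is far from the border of $R$, so it is a finite component of $L-w$. Then $C$ lies in a pocket with one attachment, a contradiction.

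The two arcs of $C$ now give paths of both signs from $p$ to $q$. Apply the construction of Lemma 4.5 with the new blocks. After choosing the trees in the box, we can choose each connector to have either sign.

Give the edges of the branch trees admissible couplings of large absolute value. Each spin in a tree is then a fixed multiple $\pm1$ of the spin at its root. Choose the sign of each connector so that an admissible coupling on its remaining edge produces the required coupling between the two roots. The proof of Theorem 4.1(b) now applies unchanged. □
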